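# The Exact Minimax Constant of Coupled Distributed Stochastic Approximation for Misspecified Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents minimizes an average of strongly convex costs that depend on an unknown parameter, and learns the parameter at the same time from a second stochastic problem. Yang and Lei gave a mean-squared error bound of order $1/(nk)$ after a transient of $\mathcal O(n/(1-\rho_w)^2)$ iterations, where $1-\rho_w$ is the spectral gap. Their leading constant omits the learning noise and is incorrect. We determine the best possible constant and attain it after a much shorter transient.

Let $a$ and $b$ be the noise levels of the two problems, measured in units of the decision variable. With the same cost per iteration, our algorithm has leading error $(a+b)^2/(nk)$. This is minimax optimal if the two gradient oracles may be dependent. If they are independent and the Hessian in the decision variable is Lipschitz, a horizon-dependent stepsize gives leading error $\Lambda/(nk)$, where
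$$\Lambda=\frac{a^2z^2}{(z-1)^2},\qquad z-1-\ln z=\frac{a^2}{2b^2},\quad z>1 .$$
No algorithm, even a centralized one, has a smaller dimension-free constant. In both cases the transient time is $\mathcal O\big(\ln^2\frac{4n}{1-\rho_w}\big/\sqrt{1-\rho_w}\big)$, which is optimal up to the logarithmic factor.

## 1. Introduction

In distributed optimization, agents that communicate only with their neighbors minimize the average of their private costs. These costs often contain a parameter, such as a demand level or a covariance matrix, that has to be estimated from other data. When estimation and optimization run together, every gradient is evaluated at a wrong parameter, and the early gradients are the most affected. This paper computes the exact worst-case price of that effect and shows how soon a network can reach it.

### 1.1 Problem Formulation

Following [1], the agents solve the *computational problem*
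$$\min_{x\in\mathbb R^p} f(x,\theta_*),\qquad f(x,\theta)=\frac1n\sum_{i=1}^n f_i(x,\theta),$$
whose solution is $x_*$. The parameter $\theta_*$ solves the *learning problem*
$$\min_{\theta\in\mathbb R^q}\frac1n\sum_{i=1}^n h_i(\theta).$$
In one iteration, agent $i$ draws one stochastic gradient $g_i(x,\theta,\xi_i)$ of $f_i(\cdot,\theta)$ and one stochastic gradient $\phi_i(\theta,\zeta_i)$ of $h_i$. It also exchanges one vector of $\mathbb R^{p+q}$ with its neighbors. If $\hat x_i(k)$ is its output after $k$ iterations, the error is
$$\mathcal E(k)=\frac1n\sum_{i=1}^n\mathbb E\|\hat x_i(k)-x_*\|^2 .$$

### 1.2 Prior Work

*Simultaneous learning and optimization.* Jiang and Shanbhag [2] introduced centralized coupled stochastic approximation for this problem and proved an $\mathcal O(1/k)$ rate. Almost sure convergence over a network was shown in [3]. Rates of order $1/k$ are also known for more general coupled sequences, with and without smoothness of the coupling [4, 5]. The closest work is that of Yang and Lei [1], who analyze a coupled distributed stochastic approximation (CDSA) method.

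*Transient times with a known parameter.* Distributed stochastic gradient descent has transient time of order $n/(1-\rho_w)^2$ [6], and momentum tracking reduces this to $\sqrt{n/(1-\rho_w)}$ [7]. Mini-batches combined with Chebyshev gossip [8] give $\tilde{\mathcal O}(1/\sqrt{1-\rho_w})$, with extra logarithmic factors in the leading error [9, 10]. Our communication scheme takes this combination from [9, 10]. It overlaps sampling and communication by using delayed gradients, as in [11].

*Exact constants.* For one fixed smooth instance, iterate averaging attains the efficient asymptotic covariance [12]. With independent oracles, the corresponding constant here is at most $a^2+b^2$. Uniform constants over Lipschitz classes are a subject of nonparametric estimation, from which we borrow two ideas. One is the duality between optimal linear weights and a hardest bump function [13, 14]. The other is Pinsker's use of high-dimensional Gaussian priors [15].

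### 1.3 Gaps and Motivation

For stepsizes $\beta'/(\mu_x(k+K'))$ with $\beta'>2$, Theorem 4.1 of [1] states that
$$\mathcal E(k)\le \frac{\beta'^2\bar M}{(2\beta'-1)n\mu_x^2(k+K')}+\frac{\mathcal O\big(\frac1{\sqrt n(1-\rho_w)}\big)}{(k+K')^{1.5}}+\frac{\mathcal O\big(\frac1{(1-\rho_w)^2}\big)}{(k+K')^{2}},\tag{1}$$
where $\mu_x$ is the strong convexity modulus and $\bar M$ bounds the noise of the $g_i$ alone. Three issues remain.

(i) The learning noise also contributes at order $1/(nk)$, so the first term of (1) is not valid. Section 5.1 gives a counterexample.

(ii) To our knowledge, the best valid constant is unknown even for $n=1$.

(iii) The transient time $n/(1-\rho_w)^2$ is of order $n^5$ on a path, although information crosses the path in $n$ iterations.

### 1.4 Outline and Contributions

Put $\ell=\ln\frac{4n}{1-\rho_w}$. Table 1 compares our results with earlier ones.

| Work | Learned parameter | Leading error | Transient time |
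|---|---|---|---|
| [2] | yes | $\mathcal O(1/k)$ | centralized |
| [6] | no | $\mathcal O(1/(nk))$ | $n/(1-\rho_w)^2$ |
| [7] | no | $\mathcal O(1/(nk))$ | $\sqrt{n/(1-\rho_w)}$ |
| [9, 10] | no | $\tilde{\mathcal O}(1/(nk))$ | $\tilde{\mathcal O}(1/\sqrt{1-\rho_w})$ |
| [1] | yes | $\mathcal O(1/(nk))$ | $n/(1-\rho_w)^2$ |
| This paper | yes | exact minimax constant$/(nk)$ | $\ell^2/\sqrt{1-\rho_w}$ |

*Table 1. Comparison with earlier work. Condition numbers are treated as constants.*

(1) Under weaker assumptions than those of [1], we prove a bound with leading term $(a+b)^2/(nk)$. Both higher-order coefficients are of smaller order than in (1). With independent oracles and a Lipschitz Hessian in $x$, the constant improves to $\Lambda$ (Theorem 4.1).

(2) We prove matching lower bounds for all adaptive randomized algorithms (Theorem 4.2). Since $\Lambda>a^2+b^2$, the constant suggested by classical asymptotics cannot be attained uniformly.

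(3) The transient time is $\mathcal O(\ell^2/\sqrt{1-\rho_w})$ (Theorem 4.3). On a path this is $\mathcal O(n\ln^2n)$, and $\Omega(n)$ is necessary.

Section 2 gives the algorithm and assumptions, and Section 3 the auxiliary estimates, which are proved in the appendices. Section 4 contains the main results, Section 5 two examples, and Section 6 the conclusions.

**Notation.** The network has weight matrix $W$, and $\rho_w$ is the spectral norm of $W-\mathbf 1\mathbf 1^T/n$. A bold letter $\mathbf y$ denotes the matrix with rows $y_1,\dots,y_n$, and $\bar y$ is the mean of these rows. A vector is identified with the matrix that has it in every row. For random vectors and matrices we write $\|y\|_2^2=\mathbb E\|y\|^2$ and $\|\mathbf y\|_2^2=\frac1n\sum_i\mathbb E\|y_i\|^2$.

## 2. Algorithm and Assumptions

### 2.1 Algorithm Set Up

Let $T_R$ be the Chebyshev polynomial of degree $R$, and set
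$$R=\Big\lceil \frac{\ell}{\sqrt{1-\rho_w}}\Big\rceil,\qquad P=\frac{T_R(W/\rho_w)}{T_R(1/\rho_w)},\qquad \delta=\frac1{\sqrt{nR}},$$
with $P=W$ if $\rho_w=0$. By the three-term recurrence, multiplication by $P$ takes $R$ neighbor exchanges.

We group the iterations into blocks of length $R$. Blocks are numbered from $-J_0$, so that negative indices form a warm-up. The integer $J_0$ and the stepsizes $\alpha_j,\gamma_j$ are given in Section 3.3.

> **Algorithm 1 (Block CDSA).**
>
> **Initialization.** Set $(x_i(j),\theta_i(j))=(x_i^0,\theta_i^0)$ for $j=-J_0-1$ and $j=-J_0$.
>
> **Evolution.** During block $j=-J_0,-J_0+1,\dots$, run two tasks in parallel.
>
> *Sample.* Agent $i$ calls each oracle once per iteration at $(x_i(j-1),\theta_i(j-1))$. It averages the $R$ answers into $g_i(j)$ and $\phi_i(j)$.
>
> *Gather* (if $j>-J_0$). With one exchange per iteration, compute
> $$\mathbf x(j)=P\Big(\mathbf x(j-1)-\frac{\alpha_{j-1}}{\mu_x}\mathbf g(j-1)\Big),\qquad \boldsymbol\theta(j)=P\Big(\boldsymbol\theta(j-1)-\frac{\gamma_{j-1}}{\nu_\theta}\boldsymbol\phi(j-1)\Big).$$
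>
> **Output.** After $k$ iterations, return $\hat x_i(k)=x_i(J)$, where $J=\lfloor k/R\rfloor-J_0-1$.

Let $\mathcal F_j$ be generated by the samples of the blocks before block $j$. All iterates with index at most $j$ are $\mathcal F_j$-measurable.

### 2.2 Assumptions

**Assumption 1 (Function properties).** Each $f_i(\cdot,\theta)$ is $\mu_x$-strongly convex with $L_x$-Lipschitz gradient. Each $\nabla_xf_i(x,\cdot)$ is $L_\theta$-Lipschitz, with $L_\theta>0$. Each $h_i$ is $\nu_\theta$-strongly convex with $C_\theta$-Lipschitz gradient.

**Assumption 2 (First and second moments).** The pairs $(\xi_i,\zeta_i)$ are independent across agents and iterations. At every point the oracles are unbiased and satisfy
$$\mathbb E\|g_i-\nabla_xf_i\|^2\le\sigma_x^2+M_x\|\nabla_xf_i\|^2,\qquad \mathbb E\|\phi_i-\nabla h_i\|^2\le\sigma_\theta^2+M_\theta\|\nabla h_i\|^2 .$$

**Assumption 3 (Weight matrix).** $W$ is symmetric and doubly stochastic, and $\rho_w<1$.

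On an undirected graph symmetry is no restriction, since replacing $W$ by $(W+W^T)/2$ does not increase $\rho_w$. Assumption 1 describes the function class of [2]. Unlike [1], we do not require strong convexity of $f_i$ in $\theta$, and so far we allow $\xi_i$ and $\zeta_i$ to be dependent. The next assumption is used only for the constant $\Lambda$. Its first part is also made in [1].

**Assumption 4 (Independence and regularity in $x$).** The samples $\xi_i$ and $\zeta_i$ are independent. For each $\theta$, the Hessian $\nabla_x^2f(\cdot,\theta)$ exists and is $L_H$-Lipschitz.

Let $B_1=\sum_i\|\nabla_xf_i(x_*,\theta_*)\|^2$ and $B_2=\sum_i\|\nabla h_i(\theta_*)\|^2$. Fix any positive numbers $a,b,D$ with
$$\begin{gathered}
a^2\ge\frac{\sigma_x^2+M_xB_1/n}{\mu_x^2},\qquad b^2\ge\frac{L_\theta^2(\sigma_\theta^2+M_\theta B_2/n)}{\mu_x^2\nu_\theta^2},\\
D^2\ge\|\mathbf x^0-x_*\|_2^2+\|\boldsymbol\theta^0-\theta_*\|_2^2+\frac{B_1+B_2}n .
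\end{gathered}\tag{2}$$
A *constant* is a number that depends only on $\mu_x,L_x,L_\theta,\nu_\theta,C_\theta,M_x,M_\theta,a,b,D$, and on $L_H$ when Assumption 4 holds. In particular it does not depend on $n,W,k,p,q$. The letter $C$ and the symbol $\mathcal O$ refer to such constants. The algorithm may be tuned with these parameters and with $n$ and $\rho_w$.

In the proofs we use the variable $(L_\theta/\mu_x)\theta$, divide $f_i$ by $\mu_x$, and multiply $h_i$ by $L_\theta^2/(\mu_x^2\nu_\theta)$. This changes neither the iterates $\mathbf x(j)$ nor $a$ and $b$. We may therefore assume
$$\mu_x=\nu_\theta=L_\theta=1,\qquad\text{and we put}\quad\kappa=\max\{L_x,C_\theta\}.$$

We need two standard facts.

**Lemma 2.1.** If $F$ is $1$-strongly convex with $\kappa$-Lipschitz gradient and $0\le s\le1/\kappa$, then $y\mapsto y-s\nabla F(y)$ is $(1-s)$-Lipschitz.

*Proof.* The map is the gradient of $\tilde F=\frac12\|\cdot\|^2-sF$. Both $\tilde F$ and $\frac{1-s}2\|\cdot\|^2-\tilde F$ are convex. ∎

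**Lemma 2.2** (cf. [8]). $P$ is symmetric, $P\mathbf 1=\mathbf 1$, and the spectral norm of $P-\mathbf 1\mathbf 1^T/n$ is at most $\min\{\frac12,\delta\}$. Moreover $\ln(nR)\le2\ell$.

*Proof.* We have $|T_R|\le1$ on $[-1,1]$ and $T_R(1/\rho_w)=\cosh\big(R\operatorname{artanh}\sqrt{1-\rho_w^2}\big)\ge e^\ell/2$. So the norm is at most $2e^{-\ell}\le\frac12$. The other claims follow from $nR\le\frac n{1-\rho_w}(1+\ell)\le e^{2\ell}/4$. ∎

## 3. Auxiliary Results

Both sequences have the form $\mathbf y(j+1)=P(\mathbf y(j)-s_j\mathbf G(j))$. We treat them together by letting $(\mathbf y,y_*,\mathbf G,s_j,c,U_j)$ stand for either
$$(\boldsymbol\theta,\theta_*,\boldsymbol\phi,\gamma_j,b,0)\qquad\text{or}\qquad(\mathbf x,x_*,\mathbf g,\alpha_j,a,\|\boldsymbol\theta(j-1)-\theta_*\|_2).$$
Define the optimization error, the consensus error and the displacement of the query points by
$$e_j=\|\bar y(j)-y_*\|_2,\qquad v_j=\|\mathbf y(j)-\bar y(j)\|_2,\qquad \Delta_j=\|\mathbf y(j-1)-\bar y(j)\|_2 .$$
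Put $d_j=\Delta_j+4v_j$ and $Q_j=e_j+d_j+U_j$. A superscript $x$ or $\theta$ selects one sequence.

### 3.1 Preliminary Bound

Let $\varepsilon_j=\bar G(j)-\mathbb E[\bar G(j)\mid\mathcal F_j]$ be the averaged noise of block $j$.

**Lemma 3.1.** Under Assumptions 1 and 2, there is an $\mathcal F_j$-measurable $\chi_j\ge0$ with $\|\chi_j\|_2\le Q_j$ such that
$$\mathbb E[\|\varepsilon_j\|^2\mid\mathcal F_j]\le\delta^2(c+C\chi_j)^2 .\tag{3}$$
Moreover $\|\mathbf G(j)\|_2\le C(1+Q_j)$ and $\|\bar G(j)\|_2\le C(\delta+Q_j)$.

The proof is in Appendix A.

### 3.2 Supporting Lemmas

The next lemma, proved in Appendix B, gives the basic recursions. The learning error enters (4) through $U_j$ at first order in the stepsize.

**Lemma 3.2.** Under Assumptions 1–3, if $0\le s_j\le1/\kappa$, then
$$e_{j+1}^2\le\big((1-s_j)e_j+s_j(U_j+\kappa d_j)\big)^2+s_j^2\delta^2(c+CQ_j)^2,\tag{4}$$
$$d_{j+1}\le\tfrac34d_j+Cs_j(\delta+Q_j).\tag{5}$$

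Let $z$ be the unique root in $(1,\infty)$ of $z-1-\ln z=a^2/(2b^2)$, and define
$$\Lambda=\frac{a^2z^2}{(z-1)^2},\qquad \beta=1+\frac ba,\qquad \tau=z^{-2},\qquad \omega(t)=\frac{z\,(z-t^{-1/2})_+}{(z-1)^2}.$$
Also put
$$I=\int_0^1(z-t^{-1/2})_+^2\,dt,\qquad I_1=\int_0^1\omega(t)^2\,dt,\qquad I_2=\int_0^1\frac{\omega(t)}{\sqrt t}\,dt .$$

**Lemma 3.3.** We have $\int_0^1\omega=1$, $1<\omega(1)<\beta$, and
$$a^2I_1+b^2I_2^2=\Lambda=\frac{b^2z^2}{1+b^2I/a^2},\qquad a^2+b^2<\Lambda<(a+b)^2 .\tag{6}$$

The proof is in Appendix C. The first expression in (6) is a variance plus a squared bias. A gradient drawn at fraction $t$ of the horizon is biased by up to $b/\sqrt{tnk}$, and it will receive weight $\omega(t)$. The second expression will appear as a Bayes risk.

### 3.3 Uniform Bound

Fix a sufficiently large integer constant $K\ge\max\{6,1+\beta\}$, as specified in Appendix D. Put
$$J_0=\lceil4(K+1)\ln(nR)\rceil,\qquad \gamma_j=\frac1{1+\max\{j,K\}} .$$
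We use two policies for $\alpha_j$.

**Policy I (no horizon needed).** Take $\alpha_j=\beta\gamma_j$.

**Policy II (known final index $J\ge K/\tau$).** Let $j_1=\lceil\tau J\rceil$, and follow Policy I for $j<j_1$. For $j_1\le j\le J$ define
$$w_j=\omega(j/J),\qquad S_j=K+1+\sum_{l=j_1}^{j-1}w_l .$$
For $j_1\le j<J$ take $\alpha_j=w_j/S_{j+1}$, so that $1-\alpha_j=S_j/S_{j+1}$.

By Lemma 3.3, all stepsizes lie in $[0,\beta/(K+1)]$.

**Lemma 3.4.** Under Assumptions 1–3 and either policy, both sequences satisfy, for $j\ge0$,
$$Q_j\le C\delta,\qquad d_{j+1}\le\tfrac34d_j+Cs_j\delta .\tag{7}$$

The proof is in Appendix D.

## 4. Main Results

We first bound the errors in terms of the block index and then convert to iterations. The lower bounds and the transient time follow.

### 4.1 Sublinear Convergence

**Lemma 4.1.** Under Assumptions 1–3 and Policy I, for $j\ge K$ both sequences satisfy $d_j\le C\delta/j$, and
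$$(e_j^\theta)^2\le\delta^2\Big(\frac{b^2}j+\frac C{j^{3/2}}\Big),\qquad (e_j^x)^2\le\delta^2\Big(\frac{(a+b)^2}j+\frac C{j^{3/2}}\Big).$$

*Proof.* Since $j\ge6$, (7) gives $(j+1)d_{j+1}\le\frac78jd_j+C\delta$. Hence $d_j\le C\delta/j$.

We use a form of Chung's lemma [16]. If $y_j\ge0$ and $y_{j+1}\le(1-2/j)y_j+Cj^{-1-r}$ for $j\ge K$, with $r\in\{1,\frac32\}$ and $y_K\le C$, then $y_j=\mathcal O(j^{-r})$. This follows by induction from $(j+1)^{-r}\ge j^{-r}(1-r/j)$.

Let $u=0$ for the learning sequence and $u=b$ for the decision sequence. Put $A=c+u$ and $\lambda=A/c\ge1$, so that $s_j=\lambda/(j+1)$. Suppose that
$$U_j\le\delta\big(u/\sqrt j+C/j\big).\tag{8}$$
By (7), $E_j=e_j/\delta$ is bounded by a constant. Expanding (4) therefore gives
$$E_{j+1}^2\le\Big(1-\frac{2\lambda}j\Big)E_j^2+\frac{2\lambda uE_j}{j^{3/2}}+\frac{A^2}{j^2}+\frac C{j^2}\big(E_j+j^{-1/2}\big).$$
Using $2E_j/\sqrt j\le E_j^2/A+A/j$ and $\lambda u/A=\lambda-1$, we obtain
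$$E_{j+1}^2\le\Big(1-\frac{1+\lambda}j\Big)E_j^2+\frac{\lambda A^2}{j^2}+\frac C{j^2}\big(E_j+j^{-1/2}\big).\tag{9}$$
Chung's lemma with $r=1$ gives $E_j^2\le C/j$. The last term of (9) is then $\mathcal O(j^{-5/2})$. Since $\frac1{j+1}\ge\frac1j-\frac1{j^2}$, the excess $y_j=(E_j^2-A^2/j)_+$ satisfies $y_{j+1}\le(1-2/j)y_j+Cj^{-5/2}$. Thus $E_j^2\le A^2/j+Cj^{-3/2}$.

For the learning sequence, (8) is trivial. Its conclusion gives $e_j^\theta\le\delta(b/\sqrt j+C/j)$. Since $U_j^x\le e_j^\theta+d_j^\theta$, (8) also holds for the decision sequence. ∎

The learning sequence is the same under both policies, and so is the decision sequence up to index $j_1$. In the rest of this subsection, symbols without a superscript refer to the decision sequence, and sums run over $j_1\le j<J$ unless indicated otherwise.

**Lemma 4.2.** Under Assumptions 1–3 and Policy II,
$$S_J=J+\mathcal O(1),\qquad \sum w_j^2=JI_1+\mathcal O(1),\qquad \sum\frac{w_j}{\sqrt j}=\sqrt J\,I_2+\mathcal O(1).\tag{10}$$
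For $j_1\le j\le J$,
$$\frac{w_j}{S_j}\le\frac C{j-j_1+1},\qquad \frac{w_j^2}{S_j}\le\frac CJ,\qquad w_jd_j\le\frac{C\delta}J,\qquad w_jQ_j\le\frac{C\delta}{\sqrt J}.\tag{11}$$

*Proof.* The sums in (10) are Riemann sums of Lipschitz functions on $[\tau,1]$.

The function $\omega$ vanishes at $\tau$, and on $[\tau,1]$ its derivative lies between two positive constants. With $m=j-j_1$, this gives $m/(CJ)\le w_j\le C(m+1)/J$. Together with $S_j\ge1$, it yields $S_j\ge(m+1)^2/(CJ)$. The first two bounds in (11) follow, and so does $w_j\alpha_j\le C/J$.

Since $w_{j+1}\le w_j+C/J$, (7) gives
$$w_{j+1}d_{j+1}\le w_jd_{j+1}+C\delta/J\le\tfrac34w_jd_j+C\delta/J .$$
By Lemma 4.1, $d_{j_1}\le C\delta/J$, so the third bound holds.

Lemma 4.1 also gives $U_j\le C\delta/\sqrt J$. Apply convexity of the square in (4) and multiply by $S_{j+1}$ to get
$$S_{j+1}e_{j+1}^2\le S_je_j^2+w_j(U_j+\kappa d_j)^2+C\delta^2w_j\alpha_j\le S_je_j^2+C\delta^2/J .$$
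Hence $S_je_j^2\le C\delta^2$, and $w_j^2e_j^2\le C\delta^2w_j^2/S_j\le C\delta^2/J$. This proves the last bound. ∎

The next lemma shows that the two sources of error add in squares. We condition on the entire learning trajectory, which avoids differentiating in $\theta$ and requires only second moments.

**Lemma 4.3.** Under Assumptions 1–4 and Policy II, if $J$ exceeds a suitable constant, then
$$e_J^2\le\delta^2\big(\Lambda/J+CJ^{-3/2}\big).$$

*Proof.* **Step 1: removing delay and disagreement.** The map $\Phi_j(x)=x-\alpha_j\nabla_xf(x,\bar\theta(j))$ is $(1-\alpha_j)$-Lipschitz by Lemma 2.1. Assumption 1 gives
$$\bar x(j+1)=\Phi_j(\bar x(j))-\alpha_j\varepsilon_j-\alpha_jr_j,\qquad\|r_j\|_2\le\kappa d_j+d_j^\theta .$$
Define $\tilde x_{j_1}=x_*$ and $\tilde x_{j+1}=\Phi_j(\tilde x_j)-\alpha_j\varepsilon_j$, with the same noise $\varepsilon_j$. Subtract the two recursions, multiply by $S_{j+1}$ and telescope. By (11) and Lemma 4.1,
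$$S_J\|\bar x(J)-\tilde x_J\|_2\le(K+1)e_{j_1}+\sum w_j(\kappa d_j+d_j^\theta)\le C\delta .\tag{12}$$

**Step 2: conditional variance.** Let $\mathcal Z$ be generated by all the samples $\zeta_i$, past and future. The maps $\Phi_j$ are $\mathcal Z$-measurable. Put
$$m_j=\mathbb E[\tilde x_j\mid\mathcal Z],\qquad V_j=\mathbb E[\|\tilde x_j-m_j\|^2\mid\mathcal Z].$$
The samples $\xi_i$ of block $j$ are independent of $\mathcal F_j\vee\mathcal Z$. Conditionally on this larger $\sigma$-field, $\varepsilon_j$ is therefore still centered and satisfies (3).

The conditional variance of $\Phi_j(\tilde x_j)$ given $\mathcal Z$ is at most $\mathbb E[\|\Phi_j(\tilde x_j)-\Phi_j(m_j)\|^2\mid\mathcal Z]\le(1-\alpha_j)^2V_j$. So $V_{j+1}\le(1-\alpha_j)^2V_j+\alpha_j^2\mathbb E[\|\varepsilon_j\|^2\mid\mathcal Z]$, and
$$S_j^2V_j\le\delta^2\sum_{l=j_1}^{j-1}w_l^2\,\mathbb E[(a+C\chi_l)^2\mid\mathcal Z].\tag{13}$$
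Taking expectations and using (10) and (11),
$$S_J^2\,\mathbb EV_J\le\delta^2\sum(aw_j+Cw_jQ_j)^2\le\delta^2\big(a^2I_1J+C\sqrt J\big).\tag{14}$$

**Step 3: the effect of nonlinearity.** We have $m_{j+1}=\Phi_j(m_j)-\alpha_j\Gamma_j$, where
$$\Gamma_j=\mathbb E[\nabla_xf(\tilde x_j,\bar\theta(j))\mid\mathcal Z]-\nabla_xf(m_j,\bar\theta(j)).$$
Taylor expansion at $m_j$ gives $\|\Gamma_j\|\le L_HV_j/2$, and Assumption 1 gives $\|\Gamma_j\|\le\kappa\sqrt{V_j}$.

Split (13) using $(a+C\chi_l)^2\le2a^2+2C^2\chi_l^2$. The weights are nondecreasing, so $\sum_{l=j_1}^{j-1}w_l^2\le w_jS_j$. Together with (11), this gives $V_j\le V_j'+V_j''$, where $V''_j\ge 0$ and
$$V_j'=\frac{2a^2\delta^2w_j}{S_j},\qquad\mathbb EV_j''\le\frac{C\delta^4(j-j_1)}{JS_j^2}.$$
The function $V\mapsto\min\{V,\sqrt V\}$ is increasing, concave and zero at zero, hence subadditive. Thus $\|\Gamma_j\|\le C\big(V_j'+\sqrt{V_j''}\big)$. By (11),
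$$\sum w_j\|\Gamma_j\|_2\le C\delta^2\sum\Big(\frac1J+\frac1{\sqrt{J(j-j_1+1)}}\Big)\le C\delta^2 .\tag{15}$$

**Step 4: conditional bias.** Since $\|\Phi_j(x_*)-x_*\|\le\alpha_j\|\bar\theta(j)-\theta_*\|$,
$$\|m_{j+1}-x_*\|_2\le(1-\alpha_j)\|m_j-x_*\|_2+\alpha_j\big(e_j^\theta+\|\Gamma_j\|_2\big).$$
Telescoping and using Lemma 4.1, (10) and (15) gives
$$S_J\|m_J-x_*\|_2\le\delta\big(bI_2\sqrt J+C\big).\tag{16}$$
Finally, $\|\tilde x_J-x_*\|_2^2=\mathbb EV_J+\|m_J-x_*\|_2^2$. By (6), (14) and (16), this is at most $\delta^2(\Lambda J+C\sqrt J)/S_J^2$. The lemma follows from (12) and $S_J=J+\mathcal O(1)$. ∎

### 4.2 Rate Estimate

**Theorem 4.1.** Let Assumptions 1–3 hold. There is a constant $c_0$ such that, for every $k\ge c_0\ell^2/\sqrt{1-\rho_w}$, Algorithm 1 satisfies
$$\mathcal E(k)\le\frac{C_*}{nk}+\mathcal O\Big(\frac{\sqrt\ell}{n(1-\rho_w)^{1/4}}\Big)\frac1{k^{1.5}}+\mathcal O\Big(\frac{\ell^2}{n\sqrt{1-\rho_w}}\Big)\frac1{k^2}\tag{17}$$
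in each of the following cases.

**(A)** Policy I is used, and $C_*=(a+b)^2$.

**(B)** Assumption 4 holds, Policy II is used with horizon $k$, and $C_*=\Lambda$.

*Proof.* We have $R\le2\ell/\sqrt{1-\rho_w}$, and $J_0\le C\ell$ by Lemma 2.2. Hence $RJ\ge k-CR\ell$. If $c_0$ is large, then $RJ\ge k/2$ and $J$ exceeds the constants required above.

Now $\mathcal E(k)=(e_J^x)^2+(v_J^x)^2$, and $v_J^x\le d_J^x\le C\delta/J$. In case (A) the last bound is in Lemma 4.1. In case (B) it follows from (11) and $w_J>1$. Lemmas 4.1 and 4.3 then give
$$\mathcal E(k)\le\frac{C_*}{nRJ}+\frac C{nRJ^{3/2}}\le\frac{C_*}{nk}+\frac{CR\ell}{nk^2}+\frac{C\sqrt R}{nk^{3/2}} .\qquad∎$$

**Remark 1.** Both higher-order coefficients in (17) carry the full factor $1/n$. The powers $1$ and $2$ of the inverse spectral gap in (1) become $\frac14$ and $\frac12$. As $b\to0$, both values of $C_*$ tend to $a^2$. With equality in (2), this is smaller than the constant in (1) by a factor of more than $\frac43$.

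### 4.3 Lower Bound

We now allow any algorithm that makes $N=nk$ calls to each oracle, with fresh samples for each pair of calls. The $t$-th pair of query points may depend on all earlier answers and on a random seed. The outputs may depend on all answers. This includes every distributed algorithm on every network.

Fix the parameters in Assumptions 1, 2 and 4 and in (2), other than $\sigma_x,\sigma_\theta$, and take $\mathbf x^0=0$ and $\boldsymbol\theta^0=0$.

**Theorem 4.2.** For every $\eta\in(0,1)$ there are $N_\eta$ and $p_\eta$, depending only on $\eta$ and these parameters, such that the following holds for every algorithm whenever $nk\ge N_\eta$.

**(A)** Some instance satisfying Assumptions 1, 2 and (2) has $\mathcal E(k)\ge(1-\eta)(a+b)^2/(nk)$.

**(B)** If $p,q\ge p_\eta$, some instance satisfying Assumptions 1, 2, 4 and (2) has $\mathcal E(k)\ge(1-\eta)\Lambda/(nk)$.

*Proof.* By convexity, $\mathcal E(k)\ge\mathbb E\|\hat x-x_*\|^2$, where $\hat x$ is the mean of the outputs. In our instances all agents are identical, so $B_1=B_2=0$. In normalized units, (2) then holds if the noise variances are $a^2$ and $b^2$ and $\|x_*\|,\|\theta_*\|\le D'$, for a suitable constant $D'>0$.

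**(A)** It suffices to use one coordinate of $x$ and one of $\theta$. For $|u|\le u_0=D'/(a+b)$, let
$$f_i=\tfrac12(x-\theta-au)^2,\qquad h_i=\tfrac12(\theta-bu)^2 .$$
The oracles return $x-\theta-a(u+\xi)$ and $\theta-b(u+\xi)$, with the same $\xi\sim\mathcal N(0,1)$. The answers are equivalent to $N$ independent $\mathcal N(u,1)$ variables, and $x_*=(a+b)u$. By the van Trees inequality with the squared-cosine prior [17], every estimator of $u\in[-u_0,u_0]$ has worst-case mean-squared error at least $(N+\pi^2/u_0^2)^{-1}$. This proves (A).

**(B)** Fix $\lambda\in(0,1)$ and an integer $m\le p$, and put $r=bz/\sqrt N$. For $u\in\mathbb R^m\subseteq\mathbb R^p$ and $\vartheta\in\mathbb R^q$, let
$$\psi(\theta)=(r-\|\theta-\vartheta\|)_+,\qquad f_i=\tfrac12\|x-\psi(\theta)u\|^2,\qquad h_i=\tfrac12\|\theta-\vartheta\|^2 .$$
Add independent noises $\mathcal N(0,\frac{a^2}m\mathrm{Id}_m)$ and $\mathcal N(0,\frac{b^2}q\mathrm{Id}_q)$ to the two gradients. Then $\theta_*=\vartheta$ and $x_*=ru$. Take $N$ large enough that $r\le D'$. The instance is admissible whenever $\|u\|\le1$ and $\|\vartheta\|\le D'$.

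Let $\theta_t$ be the parameter in the $t$-th call to $g$, and put $\psi_t=\psi(\theta_t)$. The answers are equivalent to
$$X_t=\psi_tu+\text{noise},\qquad Y_t=\vartheta+\text{noise}.$$
Draw independently $u\sim\mathcal N(0,\frac{1-\lambda}m\mathrm{Id}_m)$ and $\vartheta\sim\mathcal N(0,\frac{b^2}{\lambda Nq}\mathrm{Id}_q)$. Let $\mathbb P$ be the joint law of $u$, $\vartheta$, the seed and the answers.

**Step 1: queries cannot approach $\vartheta$ early.** The $X_t$ also carry information about $\vartheta$, and we must show that it does not help. Let $\mathbb P_0$ be the law obtained by deleting the signal $\psi_tu$ from every $X_t$. By the chain rule,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\frac m{2a^2}\sum_{t=1}^N\mathbb E\big[\psi_t^2\|u\|^2\big]\le\frac{mb^2z^2}{2a^2}.$$
This bound does not depend on $q$ or $N$. Consider the event
$$\mathcal A_t=\Big\{\|\theta_t-\vartheta\|^2\le\frac{(1-\lambda)b^2}{t+\lambda N}\Big\}.$$
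Under $\mathbb P_0$, condition on the seed, all the $X$'s and $Y_1,\dots,Y_t$. Then $\theta_t$ is fixed, and $\vartheta$ is Gaussian with covariance $\frac{b^2}{q(t+\lambda N)}\mathrm{Id}_q$. Among balls of a given radius, the one centered at the mean has the largest probability. By the Chernoff bound for a chi-square variable with $q$ degrees of freedom,
$$\mathbb P_0(\mathcal A_t)\le\Pr\big(\chi^2(q)\le(1-\lambda)q\big)\le e^{-q\lambda^2/4}.$$
Data processing gives $\mathbb P(\mathcal A_t)\ln(1/\mathbb P_0(\mathcal A_t))\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln2$. Therefore
$$\mathbb P(\mathcal A_t)\le\varrho:=\frac4{q\lambda^2}\Big(\frac{mb^2z^2}{2a^2}+\ln2\Big).$$

Let $\varphi_\lambda(s)=\big(z-\sqrt{(1-\lambda)/(s+\lambda)}\big)_+^2$, which is nondecreasing and at most $z^2$. Outside $\mathcal A_t$ we have $\psi_t^2\le b^2\varphi_\lambda(t/N)/N$, and always $\psi_t^2\le b^2z^2/N$. Hence
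$$\mathbb E\sum_{t=1}^N\psi_t^2\le b^2\tilde I,\qquad\tilde I=\int_0^1\varphi_\lambda(s)\,ds+\frac{z^2}N+z^2\varrho .\tag{18}$$

**Step 2: Bayes risk.** Condition on $\vartheta$, the seed and all answers. These determine every $\psi_t$, and the likelihood of $u$ is proportional to $\exp\big(-\frac m{2a^2}\sum_t\|X_t-\psi_tu\|^2\big)$. The posterior of $u$ is thus Gaussian, with total variance $\big(\frac1{1-\lambda}+a^{-2}\sum_t\psi_t^2\big)^{-1}$. By Jensen's inequality and (18), every estimator satisfies
$$\mathbb E\|\hat x-ru\|^2\ge\frac{r^2}{(1-\lambda)^{-1}+b^2\tilde I/a^2}.\tag{19}$$

**Step 3: restricting to admissible instances.** We may assume $\|\hat x\|\le r$, because projection onto this ball does not increase the error on any admissible instance. Let $\mathcal B=\{\|u\|>1\text{ or }\|\vartheta\|>D'\}$. The Chebyshev and Markov inequalities give
$$\mathbb P(\mathcal B)\le\frac2{m\lambda^2}+\frac{b^2}{\lambda ND'^2}.$$
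Since $\mathbb E(1+\|u\|)^4\le32$, the Cauchy–Schwarz inequality shows that $\mathcal B$ contributes at most $6r^2\sqrt{\mathbb P(\mathcal B)}$ to the left side of (19). The supremum of $N\mathcal E(k)$ over admissible instances is therefore at least
$$\frac{b^2z^2}{(1-\lambda)^{-1}+b^2\tilde I/a^2}-6b^2z^2\sqrt{\mathbb P(\mathcal B)} .$$
By bounded convergence, $\int_0^1\varphi_\lambda\to I$ as $\lambda\to0$. Choose $\lambda$ small, and then $m$ large. By the second identity in (6), the display exceeds $(1-\eta)\Lambda$ for all sufficiently large $q$ and $N$. ∎

**Remark 2.** Theorems 4.1 and 4.2 identify the limit of $nk$ times the minimax error on every network. Under Assumptions 1–3, the limit as $k\to\infty$ is $(a+b)^2$ in every dimension. Under Assumptions 1–4, the limit as $k,p,q\to\infty$ is $\Lambda$. The hard instance in (B) varies with $k$, so there is no conflict with the pointwise theory of [12].

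### 4.4 Transient Time

**Theorem 4.3.** In either case of Theorem 4.1, and for every $\eta\in(0,1]$, we have $\mathcal E(k)\le(1+\eta)C_*/(nk)$ for all $k\ge K_T$, where
$$K_T=\mathcal O\Big(\frac{\ell/\eta^2+\ell^2/\eta}{\sqrt{1-\rho_w}}\Big).$$
On a path with edge weights $\frac13$, every algorithm that communicates one hop per iteration needs $\Omega(1/\sqrt{1-\rho_w})$ iterations before $\mathcal E(k)=\mathcal O(1/(nk))$ holds uniformly.

*Proof.* For $k\ge K_T$, the bound (17) applies, and each of its last two terms is at most $\eta C_*/(2nk)$.

For the converse we use the usual distance argument [8, 9]. On the path, $1-\rho_w=\Theta(n^{-2})$. Take exact gradients, $h_i=\frac12\|\theta\|^2$ and $f_i=\frac12\|x-u_i\|^2$. Here $u_i=0$ for $i\le n/2$, and the remaining $u_i$ all equal $u$ or all equal $-u$, where $\|u\|$ is a small constant. The two solutions are opposite and have norm at least $\|u\|/2$.

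For $k\le n/4$, the outputs of the agents $i\le n/4$ have the same law under both signs. For one of the signs, therefore, $\mathcal E(k)\ge\frac{\lfloor n/4\rfloor}{4n}\|u\|^2$. This stays bounded away from zero as $n$ grows. ∎

## 5. Examples

### 5.1 A Quadratic Counterexample

Let $p=q=1$, $f_i=\frac12(x+\theta)^2$ and $h_i=\frac12\theta^2$. Add independent Gaussian noises of variances $\sigma_x^2$ and $\sigma_\theta^2$ to the gradients. All assumptions of [1] hold with unit moduli. We have $x_*=\theta_*=0$ and $\bar M=\sigma_x^2$. With $s_k=\beta'/(k+K')$, the network averages of CDSA obey
$$\bar\theta_{k+1}=(1-s_k)\bar\theta_k-s_k\bar\zeta_k,\qquad\bar x_{k+1}=(1-s_k)\bar x_k-s_k\bar\theta_k-s_k\bar\xi_k .$$
By Chung's lemma [16], $y_{k+1}=(1-s_k)^2y_k+(c+o(1))k^{-2}$ implies $ky_k\to c/(2\beta'-1)$. Applying this to the three second moments in turn gives
$$nk\,\mathbb E\bar\theta_k^2\to\frac{\beta'^2\sigma_\theta^2}{2\beta'-1},\qquad nk\,\mathbb E[\bar x_k\bar\theta_k]\to-\frac{\beta'^3\sigma_\theta^2}{(2\beta'-1)^2},\qquad nk\,\mathbb E\bar x_k^2\to\frac{\beta'^2\sigma_x^2}{2\beta'-1}+\frac{2\beta'^4\sigma_\theta^2}{(2\beta'-1)^3}.$$
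Since $\mathcal E(k)\ge\mathbb E\bar x_k^2$, the last limit contradicts (1) whenever $\sigma_\theta>0$.

The term is lost in the bound on "Term 1" in Appendix C of [1]. There a gradient step for $f(\cdot,\bar\theta_k)$ is treated as a contraction toward $x_*$, whereas it contracts toward the minimizer of $f(\cdot,\bar\theta_k)$. The example does not contradict the order $1/(nk)$.

### 5.2 Size of the Constants

For $a=b=1$ we have $z\approx2.358$. The pointwise benchmark $a^2+b^2$ equals $2$, the minimax constant $\Lambda$ is about $3.016$, and $(a+b)^2$ equals $4$. Policy II gives asymptotically no weight to the first $\tau\approx18\%$ of the computational gradients. Numerically, the ratio $(a+b)^2/\Lambda$ is largest near $a/b=1.8$, where it is about $1.36$.

## 6. Conclusions

We have determined the minimax constant of strongly convex misspecified optimization in two settings. It is $(a+b)^2$ when the oracles may be dependent. The best dimension-free constant is $\Lambda$ when they are independent and the Hessian in $x$ is Lipschitz. A distributed method attains both after $\mathcal O(\ell^2/\sqrt{1-\rho_w})$ iterations.

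Three questions remain open. With independent oracles but no Hessian condition, we only place the constant between $\Lambda$ and $(a+b)^2$, which differ by a factor of less than two by (6). Our policy for $\Lambda$ needs the horizon in advance. We also do not know whether the factor $\ell^2$ in the transient time is necessary.

## Appendix A. Proof of Lemma 3.1

Consider the decision sequence. Put
$$\chi_{ij}=\|x_i(j-1)-x_*\|+\|\theta_i(j-1)-\theta_*\|,\qquad\chi_j^2=\frac1n\sum_i\chi_{ij}^2 .$$
Then $\|\chi_j\|_2\le\Delta_j+e_j+U_j\le Q_j$. Let $\sigma_i^2=\sigma_x^2+M_x\|\nabla_xf_i(x_*,\theta_*)\|^2$, so that $\frac1n\sum_i\sigma_i^2\le a^2$ by (2).

The true gradient at the query point of agent $i$ is within $\kappa\chi_{ij}$ of $\nabla_xf_i(x_*,\theta_*)$. One oracle error therefore has conditional second moment at most $(\sigma_i+\kappa\sqrt{M_x}\chi_{ij})^2$. The $nR$ errors of the block are conditionally independent and centered. By Minkowski's inequality,
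$$\mathbb E[\|\varepsilon_j\|^2\mid\mathcal F_j]\le\frac{\delta^2}n\sum_i(\sigma_i+C\chi_{ij})^2\le\delta^2(a+C\chi_j)^2 .$$
The gradients $\nabla_xf_i(x_*,\theta_*)$ have root mean square at most $C$, which gives $\|\mathbf G(j)\|_2\le C(1+Q_j)$. Their mean is zero, which gives $\|\bar G(j)\|_2\le\kappa Q_j+\|\varepsilon_j\|_2\le C(\delta+Q_j)$.

The learning sequence is treated identically, with $\chi_{ij}=\|\theta_i(j-1)-\theta_*\|$. ∎

## Appendix B. Proof of Lemma 3.2

Let $F=\frac1n\sum_ih_i$ or $F=f(\cdot,\theta_*)$, according to the sequence. Since $P$ preserves averages,
$$\bar y(j+1)=\bar y(j)-s_j\nabla F(\bar y(j))-s_jr_j-s_j\varepsilon_j .$$
Here $r_j=\mathbb E[\bar G(j)\mid\mathcal F_j]-\nabla F(\bar y(j))$ is $\mathcal F_j$-measurable, and $\|r_j\|_2\le U_j+\kappa\Delta_j$ by Assumption 1. The noise $\varepsilon_j$ is orthogonal to the other terms. Lemma 2.1 and (3) now give (4).

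Next,
$$\mathbf y(j+1)-\bar y(j+1)=\big(P-\mathbf 1\mathbf 1^T/n\big)\big(\mathbf y(j)-\bar y(j)-s_j\mathbf G(j)\big).$$
By Lemmas 2.2 and 3.1,
$$v_{j+1}\le\tfrac12v_j+s_j\delta\|\mathbf G(j)\|_2\le\tfrac12v_j+Cs_j(\delta+Q_j).$$
Also $\Delta_{j+1}\le v_j+s_j\|\bar G(j)\|_2\le v_j+Cs_j(\delta+Q_j)$. Hence $d_{j+1}\le3v_j+Cs_j(\delta+Q_j)$, and (5) follows from $3v_j\le\frac34d_j$. ∎

## Appendix C. Proof of Lemma 3.3

Direct integration gives
$$\int_\tau^1(z-t^{-1/2})\,dt=\frac{(z-1)^2}z,\qquad\int_\tau^1\frac{z-t^{-1/2}}{\sqrt t}\,dt=2(z-1-\ln z)=\frac{a^2}{b^2}.$$
Hence $\int_0^1\omega=1$ and
$$I=(z-1)^2-\frac{a^2}{b^2},\qquad I_1=\frac{z^2I}{(z-1)^4},\qquad I_2=\frac{za^2}{b^2(z-1)^2}.$$
Both identities in (6) follow by substitution.

Since $I>0$, we have $z-1>a/b$. Thus $1<\omega(1)=z/(z-1)<\beta$, and $\Lambda=a^2\omega(1)^2<(a+b)^2$. Finally, $I_1\ge1$ by the Cauchy–Schwarz inequality, and $I_2>1$ because $t^{-1/2}>1$ on $(0,1)$. So $\Lambda>a^2+b^2$. ∎

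## Appendix D. Proof of Lemma 3.4

Let $\Psi_j=e_j^2+d_j^2$. By convexity of the square, (4) and (5) give
$$e_{j+1}^2\le(1-s_j)e_j^2+2s_jU_j^2+2\kappa^2s_jd_j^2+C_1s_j^2(\delta^2+\Psi_j+U_j^2),$$
$$d_{j+1}^2\le\tfrac34d_j^2+C_1s_j^2(\delta^2+\Psi_j+U_j^2),$$
where $C_1$ does not depend on $K$. Choose $K$ so that $\bar s=\beta/(K+1)$ satisfies $(2\kappa^2+1)\bar s\le\frac14$ and $C_1\bar s\le\frac14$. Then $s_j\le\bar s\le1/\kappa$, and adding the two inequalities gives
$$\Psi_{j+1}\le(1-s_j/2)\Psi_j+3s_j(\delta^2+U_j^2).\tag{20}$$

Let $\Xi_j=\max\big\{\delta^2,\big(1-\frac1{4(K+1)}\big)^{j+J_0}\big\}$. Then $\Xi_{-J_0}=1$, and $\Xi_j=\delta^2$ for $j\ge0$ by the choice of $J_0$. Since $s_j\ge1/(K+1)$ for $j<0$, we have $\Xi_{j+1}\ge(1-s_j/4)\Xi_j$ for all $j$.

Suppose that $U_j^2\le C_2\Xi_j$ for all $j$. Induction in (20) then gives
$$\Psi_j\le\max\{\Psi_{-J_0},\,12(1+C_2)\}\,\Xi_j ,$$
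and $\Psi_{-J_0}\le C$ by (2). The supposition holds for the learning sequence with $C_2=0$. It then holds for the decision sequence, because $(U_j^x)^2\le2\Psi_j^\theta$. Thus $Q_j\le C\delta$ for $j\ge0$, and the second part of (7) follows from (5). ∎
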